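# A single rescaling shows that dendritic microcircuits approximate backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendritic microcircuits are a prominent model of how cortex might carry out error backpropagation. The model rests on a theorem of Sacramento, Costa, Bengio and Senn: in a self-predicting network with weak feedback, local plasticity reproduces the backpropagation update to leading order. Their derivation sweeps through the layers three times and relies on interneurons that exactly copy the predictions of the next layer. Here we give a shorter proof. Once each layer's displacement from its feedforward value is divided by a suitable power of the feedback strength, the steady-state equations become the backpropagation recursion plus one remainder, which contains the entire response of the interneurons. The proof gives the original error orders, at any depth and for arbitrary top-down weights. It also proves that steady states stay bounded, which the original derivation takes for granted, and it does not need matched lateral weights.

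## 1 Introduction

Backpropagation (backprop; Rumelhart et al., 1986) assigns each synapse a share of an error measured many layers away. A cortical synapse has access only to local signals, and dendritic compartments are a leading candidate for making the error local (Whittington and Bogacz, 2019; von Hünerbein et al., 2026).

Sacramento et al. (2018) proposed a circuit in which interneurons cancel expected feedback at the apical dendrites of pyramidal cells. They showed that the uncancelled part is a backpropagated error, and that it drives the corresponding weight change. The difficulty in proving this is recurrence. An error moves the somatic potentials, these move the predictions of higher layers, and the new predictions alter the error.

Here we bound all of these recurrent effects with one number, the largest rescaled displacement in the network. A single recursion then shows that this number is bounded and identifies the displacements with the backprop errors.

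We first recall the model and discuss earlier arguments. We then state the theorem and two by-products of its proof. The complete proof opens the supplementary material (SM) and uses no outside results.

## 2 Dendritic microcircuits at steady state

### 2.1 Network model

We work in the setting analysed by Sacramento et al. (2018): there is no noise, the input $r_0$ and target $u^{\rm trgt}$ are fixed, and plasticity acts at a steady state. Pyramidal cells in layer $k=1,\dots,N$ have somatic potentials $u_k$ and rates $r_k=\phi(u_k)$, with $\phi$ applied to each coordinate. Each hidden layer also has interneurons, with potentials $u_k^{\rm I}$ and rates $r_k^{\rm I}=\phi(u_k^{\rm I})$.

We write $W_k$ for the bottom-up weights into layer $k$ and $B_k$ for the top-down weights into it ($\mathbf W^{\rm PP}_{k,k-1}$ and $\mathbf W^{\rm PP}_{k,k+1}$ in the original). The weights to and from the interneurons are $W_k^{\rm IP}$ and $W_k^{\rm PI}$.

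As in the original analysis, one parameter $\lambda=g_{\rm A}/(g_{\rm lk}+g_{\rm B}+g_{\rm A})\in(0,1)$ sets both the apical coupling and the nudging strength. Here $g_{\rm A}$, $g_{\rm B}$ and $g_{\rm lk}$ are the apical, basal and leak conductances. The dendritic attenuation factors are $a=a_N=g_{\rm B}/(g_{\rm lk}+g_{\rm B})$ and $a_k=(1-\lambda)a$ for $k<N$. The basal prediction and the apical potential are

$$b_k=a_kW_kr_{k-1},\qquad v_k=B_kr_{k+1}+W_k^{\rm PI}r_k^{\rm I}.$$

A steady state is a solution of

$$u_k=b_k+\lambda v_k\qquad(0<k<N),\tag{1}$$

$$u_k^{\rm I}=(1-\lambda)\,aW_k^{\rm IP}r_k+\lambda u_{k+1}\qquad(0<k<N),\tag{2}$$

$$u_N=(1-\lambda)\,b_N+\lambda u^{\rm trgt}.\tag{3}$$

A superscript "$-$" marks the feedforward state. Thus $r_0^-=r_0$, $u_k^-=b_k^-=a_kW_kr_{k-1}^-$ and $r_k^-=\phi(u_k^-)$, while $u_k^{{\rm I},-}$ is the right side of (2) at these values. We call the network *self-predicting* for the given input if its apical dendrites are silent in this state:

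$$v_k^-:=B_kr_{k+1}^-+W_k^{\rm PI}r_k^{{\rm I},-}=0\qquad(0<k<N).\tag{4}$$

The original proof assumes the matched weights

$$W_k^{\rm PI}=-B_k,\qquad aW_k^{\rm IP}=a_{k+1}W_{k+1}.\tag{5}$$

These give $u_k^{{\rm I},-}=u_{k+1}^-$ and hence (4). We use only (4).

### 2.2 Learning rules

Bottom-up synapses follow the dendritic prediction rule of Urbanczik and Senn (2014),

$$\Delta W_k=\eta_k\,\big(\phi(u_k)-\phi(b_k)\big)\,r_{k-1}^T.\tag{6}$$

The reference is backprop in the feedforward network, with the loss chosen by Sacramento et al.,

$$\mathcal L=-\sum_i\int_0^{u_{N,i}^-}\Big[\phi\big((1-\lambda)\nu+\lambda u_i^{\rm trgt}\big)-\phi(\nu)\Big]\,d\nu .$$

The chain rule gives $-\partial\mathcal L/\partial W_k=a_k\cdots a_N\,e_k(r_{k-1}^-)^T$, where $D_k=\operatorname{diag}\phi'(u_k^-)$ and

$$e_N=\phi\big((1-\lambda)u_N^-+\lambda u^{\rm trgt}\big)-\phi(u_N^-),\qquad e_k=D_kW_{k+1}^Te_{k+1}.\tag{7}$$

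Following their convention, we absorb the positive factor $a_k\cdots a_N$ into the learning rate and put $\Delta W_k^{\rm bp}=\eta\,e_k(r_{k-1}^-)^T$.

### 2.3 Comparison to previous proofs

Sacramento et al. (2018) use (5) to identify each interneuron's dendritic prediction with that of its pyramidal partner. They then make three passes through the network:

1. A downward pass expands the pyramidal–interneuron rate differences around the unknown potentials $b_k$.
2. An upward pass compares those potentials with their feedforward values.
3. A second downward pass expands the errors again, now around the feedforward values.

Their remainder estimates presuppose that $u^{\rm trgt}-b_N$ stays bounded as $\lambda\to0$. Meulemans et al. (2022) adapt this analysis to a control-based model. Max et al. (2024) use the same approximation in a circuit with learned feedback weights. We know of no simpler proof of the theorem for this circuit.

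Related limits hold for predictive coding (Whittington and Bogacz, 2017) and equilibrium propagation (Scellier and Bengio, 2017), and Millidge et al. (2023) treat them together. Those arguments concern dynamics that descend an energy. No energy is assumed in (1)–(3), where $B_k$ is arbitrary.

The closest method is that of Xie and Seung (2003) for contrastive Hebbian learning, in a network with symmetric weights and no interneurons. The idea that a layer's displacement between two steady states is a backprop error, scaled by a power of the feedback strength, is theirs. Diagonal matrices of difference quotients are a standard device, and to our recollection they occur in that work too. Absorbing a small multiple of an unknown bound is also standard.

Our contribution is to rescale before estimating anything, and to observe that the interneurons then drop into the remainder. This removes the pyramidal–interneuron error variables, the expansion around $b_k$ and the upward pass.

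## 3 Results

### 3.1 Rescaled steady states obey the backprop recursion

Norms are Euclidean norms and the associated operator norms. We assume that, for some $L$,

$$|\phi(s)-\phi(s')|\le L|s-s'|,\qquad |\phi(s)-\phi(c)-\phi'(c)(s-c)|\le L(s-c)^2\tag{8}$$

for all real $s,s'$ and every coordinate $c$ of $u_1^-,\dots,u_N^-$. This holds whenever $\phi'$ and $\phi''$ are bounded, as for the logistic and soft rectifying functions of the original paper. Any other smooth $\phi$ reduces to this case for steady states that stay bounded (see SM).

Define the backpropagated errors by

$$\delta_N=u^{\rm trgt}-u_N^-,\qquad \delta_k=B_kD_{k+1}\delta_{k+1}.\tag{9}$$

For $k<N$ this is the product $B_k\big(\prod_{l=k+1}^{N-1}D_lB_l\big)D_N(u^{\rm trgt}-u_N^-)$ of the original statement.

Let $K$ bound the norms of all weight matrices, all $r_k^-$ and $\delta_N$. For fixed weights, input and target, one $K$ serves for every $\lambda$. Constants in $O(\cdot)$ depend only on $N$, $K$ and $L$.

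**Theorem.** *Assume (4) and (8). There is $\lambda_0>0$, depending only on $N,K,L$, such that for $0<\lambda\le\lambda_0$ every steady state satisfies, for $1\le k\le N$,*

$$u_k=u_k^-+\lambda^{N-k+1}\big(\delta_k+O(\lambda)\big),\tag{10}$$

$$\Delta W_k=\eta_k\,\lambda^{N-k+1}\big(D_k\delta_k\,(r_{k-1}^-)^T+O(\lambda)\big).\tag{11}$$

*The hidden apical potentials are $v_k=\lambda^{N-k}(\delta_k+O(\lambda))$. If moreover $B_l=W_{l+1}^T$ in all hidden layers and $\eta_k=\eta\lambda^{k-N}$, then*

$$\frac{\Delta W_k}{\eta\lambda}=\frac{\Delta W_k^{\rm bp}}{\eta\lambda}+O(\lambda).\tag{12}$$

The proof sets $x_k=(u_k-u_k^-)/\lambda^{N-k+1}$ and $M=\max_k\|x_k\|$. Subtracting the feedforward state from (1)–(3) gives

$$x_N=\delta_N+O(\lambda M),\qquad x_k=B_kS_{k+1}x_{k+1}+O(\lambda M),$$

where $S_k$ is a bounded diagonal matrix of difference quotients of $\phi$. This forces $M=O(1)$, after which the recursion is (9) up to $O(\lambda)$.

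For the output layer, Sacramento et al. also state that the two updates agree exactly. This is true when backprop is evaluated at the circuit's own presynaptic rate $r_{N-1}$. At the feedforward rate $r_{N-1}^-$ exact equality can fail (see SM), and the agreement is that of (12).

### 3.2 Interneurons need only cancel the feedforward baseline

Apart from their norms, the lateral weights enter the proof only through (4). The interneurons must therefore cancel feedback at the feedforward state of the current input, but they need not track the next layer as it moves.

The same recursion shows how accurate the cancellation must be. Without assuming (4), the expansion (10) holds in all layers as $\lambda\to0$ if and only if

$$v_k^-=O(\lambda^{N-k+1})\quad\text{in every hidden layer.}\tag{13}$$

## 4 Conclusions

The approximation of backprop by dendritic microcircuits follows from a separation of scales. A teaching signal displaces layer $k$ by $O(\lambda^{N-k+1})$. Whatever returns to that layer through its basal dendrites or its interneurons carries a further factor of $\lambda$. Only the top-down term survives, and it performs one step of backprop.

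Condition (13) shows the cost of this mechanism: the tolerated cancellation error shrinks geometrically with distance from the output. This is consistent with the loss of error signal in deep microcircuits noted by Max et al. (2024). Like the original theorem, our result concerns noiseless steady states at fixed depth and weak feedback. How lateral plasticity reaches the self-predicting state is a separate question, which we have not revisited.

---

## Supplementary Material

### Supplementary analysis: proof of the theorem

Take any steady state and write

$$\varepsilon_k=\lambda^{N-k+1},\qquad u_k=u_k^-+\varepsilon_kx_k,\qquad M=\max_{1\le k\le N}\|x_k\|.$$

Note that $\varepsilon_k=\lambda\varepsilon_{k+1}$ and $\varepsilon_N=\lambda$. The number $M$ is finite, but we assume no bound on it, and no constant below depends on it.

Let $S_k$ be diagonal with entries $(r_{k,i}-r_{k,i}^-)/(u_{k,i}-u_{k,i}^-)$, taking $\phi'(u_{k,i}^-)$ where the denominator vanishes. By this definition and (8),

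$$r_k-r_k^-=\varepsilon_kS_kx_k,\qquad \|S_k\|\le L,\qquad \|S_k-D_k\|\le L\lambda M.\tag{S1}$$

**The rescaled recursion.** From (S1), the fixed input $r_0=r_0^-$ and equation (2), we have

$$b_k-b_k^-=a_kW_k(r_{k-1}-r_{k-1}^-)=O(\lambda\varepsilon_kM),\tag{S2}$$

$$u_k^{\rm I}-u_k^{{\rm I},-}=\varepsilon_k\big((1-\lambda)aW_k^{\rm IP}S_kx_k+x_{k+1}\big)=O(\varepsilon_kM).\tag{S3}$$

Subtract $u_k^-=b_k^-$ from (1) and use (4):

$$\varepsilon_kx_k=\underbrace{b_k-b_k^-}_{O(\lambda\varepsilon_kM)}+\underbrace{\lambda B_k(r_{k+1}-r_{k+1}^-)}_{=\ \varepsilon_kB_kS_{k+1}x_{k+1}}+\underbrace{\lambda W_k^{\rm PI}(r_k^{\rm I}-r_k^{{\rm I},-})}_{O(\lambda\varepsilon_kM)}.$$

Likewise, (3) gives $\varepsilon_Nx_N=(1-\lambda)(b_N-b_N^-)+\lambda\delta_N$. Dividing each equation by its $\varepsilon_k$ yields

$$x_N=\delta_N+O(\lambda M),\qquad x_k=B_kS_{k+1}x_{k+1}+O(\lambda M).\tag{S4}$$

**Somatic and apical potentials.** Since $\|\delta_N\|\le K$ and $\|B_kS_{k+1}\|\le KL$, reading (S4) from $k=N$ down to $k=1$ gives $M\le C+C\lambda M$ for some $C=C(N,K,L)\ge1$. Hence $M\le2C$ whenever $\lambda\le\lambda_0:=1/(2C)$.

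Now (S1) gives $S_k=D_k+O(\lambda)$, so (S4) is the recursion (9) with an error $O(\lambda)$ in each of its $N$ steps. Therefore $x_k=\delta_k+O(\lambda)$, which is (10). The apical formula follows from (S2), since $\lambda v_k=u_k-b_k=\varepsilon_k(x_k+O(\lambda))$.

**Synaptic updates.** Because $\phi(b_k^-)=r_k^-$, equations (S1) and (S2) give

$$\phi(u_k)-\phi(b_k)=\varepsilon_kS_kx_k+O(\lambda\varepsilon_k)=\varepsilon_k\big(D_k\delta_k+O(\lambda)\big).$$

Inserting this and $r_{k-1}=r_{k-1}^-+O(\lambda)$ into (6) proves (11).

Finally, (8) gives $e_N=\lambda(D_N\delta_N+O(\lambda))$. When $B_l=W_{l+1}^T$, the vectors $e_k$ and $\lambda D_k\delta_k$ obey the same linear recursion (7). Thus $e_k=\lambda(D_k\delta_k+O(\lambda))$ for all $k$, and (12) follows from (11). ∎

### Supplementary remarks

The proof above does not depend on these remarks.

**Imperfect cancellation.** Without (4), the hidden-layer equation in (S4) gains the term $\lambda v_k^-/\varepsilon_k$. Under (13) this term is $O(\lambda)$, and the proof goes through with constants that also depend on the constant in (13). Conversely, suppose (10) holds in all layers. Then $M=O(1)$ and $x_k-B_kS_{k+1}x_{k+1}=O(\lambda)$, by (S1) and (9). The added term must then be $O(\lambda)$, which is (13).

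**Existence and stability of the steady state.** The original analysis assumes that a steady state is reached. For small $\lambda$ this is automatic. List the populations as

$$z=(z_1,\dots,z_{2N-1})=(u_1,u_1^{\rm I},u_2,\dots,u_{N-1}^{\rm I},u_N),$$

and let $T(z)$ collect the right sides of (1)–(3). With $A=\max(1,KL)$, each block of $T$ depends on at most one earlier block, with Lipschitz constant at most $A$. It depends on at most two later blocks, each with constant at most $A\lambda$. These blocks are all at most two places away, and no block depends on itself.

In the norm $\|z\|_*=\max_j\theta^j\|z_j\|$ with $\theta=1/(4A)$, the Lipschitz constant of $T$ is therefore at most $A\theta+2A\lambda\theta^{-2}$. This is at most $1/2$ for $\lambda\le\theta^2/(8A)$. A contraction of a complete metric space has exactly one fixed point, so there is exactly one steady state $z^*$.

The noiseless voltage dynamics at fixed weights is $\dot z=g\,(T(z)-z)$, where $g=g_{\rm lk}+g_{\rm B}+g_{\rm A}$. By variation of constants, $h(t)=e^{gt}\|z(t)-z^*\|_*$ satisfies $h(t)\le h(0)+\frac g2\int_0^th(s)\,ds$. Grönwall's inequality then gives $\|z(t)-z^*\|_*\le e^{-gt/2}\|z(0)-z^*\|_*$.

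**Other smooth transfer functions.** Suppose only that $\phi'$ is locally Lipschitz, and consider steady states that stay bounded as $\lambda\to0$. All arguments of $\phi$ in (1)–(4), (6) and (7) then lie in one compact interval. Continuing $\phi$ along its tangent lines outside this interval changes none of those quantities and ensures (8). So the theorem applies to these steady states.

Such steady states exist. Choose the interval to contain all feedforward pyramidal and interneuron potentials with a margin of one. By (10) and (S3), the steady state of the modified network lies within $O(\lambda)$ of those potentials. For small $\lambda$ it is therefore also a steady state of the unmodified network.

**The output layer.** By (3) and (6),

$$\Delta W_N=\eta_N\big[\phi((1-\lambda)b_N+\lambda u^{\rm trgt})-\phi(b_N)\big]r_{N-1}^T.$$

For $\eta_N=\eta$ this is exactly the formula for $\Delta W_N^{\rm bp}$, with $r_{N-1}$ replacing $r_{N-1}^-$ throughout.

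The replacement matters. Take $N=2$, one neuron per population, $\phi(s)=s$, $r_0=0$ and $u^{\rm trgt}=1$. Let all weights equal $1$ except $W_1^{\rm PI}=-1$, so that (5) and weight symmetry both hold. Then $r_1^-=0$, so $\Delta W_2^{\rm bp}=0$. However, (1)–(3) give $u_1=\lambda^2(1-\lambda)(1-au_1)$, so neither $u_1$ nor $1-au_1$ vanishes. Hence $\Delta W_2=\eta\lambda(1-au_1)u_1\ne0$. The discrepancy is of order $\eta\lambda^3$, within the error allowed by (12).
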